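# Approximating decision tree splits in sparse data streams with a single sweep

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision tree learner that reads a data stream must repeatedly find a good feature on which to split a leaf. For binary features and binary labels, Tatti showed that a $(1+\alpha)$-approximate split can be maintained in amortized $O(\alpha^{-1}(1+m\log d)\log\log n)$ time for conditional entropy, and in amortized $O(\alpha^{-1}+m\log d)$ time for Gini index. Here $n$ is the number of data points, $d$ the number of features, and $m$ the number of 1s per data point. The two bounds were obtained with separate algorithms and separate analyses. We prove both with one short algorithm, whose analysis consists of two invariants and a geometric series. It needs amortized $O(\alpha^{-1}+m\log d)$ time for either criterion, so it also improves the bound for entropy.

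## 1 Introduction

Decision trees are commonly grown from a stream by keeping label counters in each leaf and using them to score the possible splits. Scoring all $d$ features after every data point is wasteful when the data is sparse. The obstacle to doing better is that a new point may change the score of every feature, including those that are 0 in that point.

Tatti [9] showed that this cost can be avoided if we accept a split whose conditional entropy, or Gini index, is within a factor $1+\alpha$ of the optimum. That proof groups the features into intervals according to $p(y=1\mid x_j=0)$, and replaces the score in each group with a surrogate. These probabilities drift in both directions, so additional search trees are used to detect features that leave their intervals, and the number of such events has to be bounded. Each criterion has its own surrogate, intervals, error estimate and amortization argument.

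In this paper we use only exact scores, and only quantities that never decrease. We multiply the score by $n$, after which a new data point cannot lower it. Thus a feature whose score exceeds a threshold $\tau$ stays above $\tau$ for good. We search for a feature with score at most $\tau$, pause when we find one, and resume from the same place after the next data point. If the search ends without success, we multiply $\tau$ by $1+\alpha$ and start over.

By concavity, a complete search needs only $O(\tau+1)$ tests. The thresholds grow geometrically and stay in $O(n)$, so all searches together take $O(n/\alpha)$ time. This gives amortized $O(\alpha^{-1}+m\log d)$ time for both criteria (Proposition 4.3). The bound holds on every prefix of the stream, whereas the total time derived for Gini index in [9] has a further term of order $\alpha^{-1}d\log n\log d$, which is absorbed once the stream is long enough.

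## 2 Related work

Domingos and Hulten [5] popularized growing decision trees from counters kept in the leaves. Bressan, Damay and Sozio [3] and Bressan and Sozio [4] maintain an entire tree within an additive error under insertions and deletions, with update times linear in $d$. Ta and Vu [10] study the space needed to approximate the best threshold for a numerical feature.

The closest work is that of Tatti [9]. From it we take the problem, the notation, and the idea of using search tree keys that change only when the feature equals 1.

Our other ingredients also have precedents. Appel et al. [1] showed that the unnormalized score of a split on a subset of the data is a lower bound for its score on the full data, and used this to prune features in batch training. Fukuda et al. [6] and Morishita and Sese [8] exploited the concavity of impurity in the label counts to restrict attention to extreme points. Treating old values of a monotone quantity as bounds goes back at least to the lazy greedy algorithm of Minoux [7]. Scanning against a geometric sequence of thresholds was used by Badanidiyuru and Vondrák [2] for submodular maximization.

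What we add is an order of search that remains valid while the counters change, and whose length is bounded in terms of the threshold. The proofs below do not rely on any cited result.

## 3 Preliminary notation

Let $D$ consist of the $n$ data points $(x,y)$ received so far, where $x\in\{0,1\}^d$, $y\in\{0,1\}$ and $d\ge2$. Write $c_k$ for the number of points with $y=k$, write $c_{jvk}$ for the number with $x_j=v$ and $y=k$, and let $n_{jv}=\sum_k c_{jvk}$. The conditional entropy and the Gini index of a feature $j$ are

$$
H(D\mid j)=-\sum_{v,k}\frac{c_{jvk}}{n}\log\frac{c_{jvk}}{n_{jv}},
\qquad
G(D\mid j)=\sum_{v,k}\frac{c_{jvk}}{n}\Big(1-\frac{c_{jvk}}{n_{jv}}\Big).
$$

Terms with $c_{jvk}=0$ are omitted, and logarithms are in base 2.

Fix one of the criteria. The *score* $S_j$ of a feature is $nH(D\mid j)$ or $nG(D\mid j)$, respectively, and is 0 when $D$ is empty. Both criteria lie in $[0,1]$, so $0\le S_j\le n$. Let $S^*=\min_j S_j$. An algorithm yields a *$(1+\alpha)$ approximation* if after each data point it returns a feature $j$ with $S_j\le(1+\alpha)S^*$. The common factor $n$ has no effect on this condition.

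We assume $0<\alpha\le1$, since a looser guarantee is met by running with $\alpha=1$. As in [9], a data point is given by its label and the positions of its 1s, and arithmetic operations and logarithms take constant time. Let $M$ be the total number of 1s among the features in $D$, and let $m=M/n$. Amortized time is the total time divided by $n$.

## 4 Approximate splits when using entropy or Gini index

Let us abbreviate $a_j=c_{j10}$ and $b_j=c_{j11}$. These two counters change only when $x_j=1$. The definitions give

$$
S_j=\phi(a_j,b_j)+\phi(c_0-a_j,\;c_1-b_j), \tag{4.1}
$$

where $\phi(a,b)=0$ if $ab=0$, and otherwise

$$
\phi(a,b)=a\log\frac{a+b}{a}+b\log\frac{a+b}{b}
\qquad\text{or}\qquad
\phi(a,b)=\frac{2ab}{a+b},
$$

for entropy and Gini index, respectively. The next proposition is the only place where the two criteria are treated separately.

**Proposition 4.1.** *On $[0,\infty)^2$, the function $\phi$ is nondecreasing and concave in each argument. Moreover, for every feature $j$:*

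*(i) adding a data point does not decrease $S_j$;*

*(ii) $S_j\ge\min(a_j,b_j)$;*

*(iii) if $S_j>0$, then $S_j\ge1$.*

*Proof.* The function $\phi$ is symmetric and continuous in each argument, and $\phi(\cdot,0)=0$. For $a,b>0$, its derivative with respect to $a$ is $\log(1+b/a)$ or $2b^2/(a+b)^2$. Both are positive and decreasing in $a$, which proves the first claim.

The four arguments in Eq. 4.1 are the counters $c_{jvk}$, which never decrease. This gives (i). With $t=\min(a,b)$ we have $\phi(a,b)\ge\phi(t,t)\ge t$, which gives (ii). If $S_j>0$, then one of the terms in Eq. 4.1 has two positive integer arguments, and the same inequality gives (iii). ∎

View feature $j$ as the point $(a_j,b_j)$ of a grid. For an integer $r\ge0$, define the *row* and the *column*

$$
R_r=\{j\mid a_j=r\}\ \text{ sorted by } b_j,
\qquad
C_r=\{j\mid b_j=r\}\ \text{ sorted by } a_j,
$$

with ties broken by index. Let $J_r$ consist of the first and last features of $R_r$ and of $C_r$, where these exist. Thus $|J_r|\le4$.

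**Proposition 4.2.** *If no feature in $J_r$ has score at most $\tau$, then neither does any feature in $R_r\cup C_r$.*

*Proof.* For $j\in R_r$ we have $S_j=f(b_j)$, where $f(b)=\phi(r,b)+\phi(c_0-r,c_1-b)$ is concave on $[0,c_1]$. Hence the smallest score in $R_r$ is attained at the smallest or the largest $b_j$. Columns are symmetric. ∎

We can now state the algorithm. It stores the counters $c_0$, $c_1$, $a_j$ and $b_j$. Each row and each column is a balanced search tree with pointers to its first and last elements, and the trees are held in growing arrays indexed by $r$. The algorithm also has a threshold $\tau$ and a position $r$. Both start at 0 and *keep their values between calls*.

**Algorithm 1:** Sweep$(x,y)$ adds a data point and returns an approximately best feature.

```
1  increment c_y
2  foreach j with x_j = 1 do
3      increment a_j if y = 0, or b_j if y = 1, and update the trees
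4  while no j in J_r has S_j ≤ τ do
5      r ← r + 1
6      if r > τ then  τ ← max(1, (1 + α)τ),  r ← 0
7  return a feature j in J_r with S_j ≤ τ
```

To avoid an $O(d)$ initialization, we store only the features that have been seen, that is, have had the value 1, together with the smallest unseen feature if there is one. All unseen features lie at $(0,0)$ and have the same score, so one of them can stand for the rest. The counters of stored features are looked up in a search tree keyed by $j$. Finding the next unseen feature skips each seen feature at most once during the whole stream, so this bookkeeping takes $O(1+M\log d)$ time in total.

**Proposition 4.3.** *For both conditional entropy and Gini index,* Sweep *yields a $(1+\alpha)$ approximation. It processes the first $n$ data points in $O(n/\alpha+M\log d)$ time, that is, in amortized $O(\alpha^{-1}+m\log d)$ time.*

*Proof.* We begin with the approximation guarantee. We claim that the algorithm maintains two invariants:

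> (A) every feature $j$ with $\min(a_j,b_j)<r$ has $S_j>\tau$;
>
> (B) $\tau\le(1+\alpha)S^*$.

Both hold initially, as $r=\tau=0$. Adding a data point preserves them, because none of $a_j$, $b_j$ and $S_j$ decreases.

When Line 5 is reached, every feature with $\min(a_j,b_j)=r$ lies in $R_r\cup C_r$, and so has $S_j>\tau$ by Proposition 4.2. Hence incrementing $r$ preserves (A).

Suppose that $r>\tau$ on Line 6. Any feature not covered by (A) has $S_j\ge\min(a_j,b_j)\ge r>\tau$ by Proposition 4.1(ii). Therefore $S^*>\tau\ge0$, and then $S^*\ge1$ by Proposition 4.1(iii). The new threshold thus satisfies (B), and (A) is vacuous once $r=0$.

This proves the claim. By (B), the returned feature has $S_j\le\tau\le(1+\alpha)S^*$.

We turn to the running time. Over the whole stream, the body of the while-loop is entered at most $\tau+1$ times with any given threshold $\tau$. This is once for $\tau=0$, and at most $2\tau$ times for $\tau\ge1$. The positive thresholds are $1,\,1+\alpha,\,(1+\alpha)^2,\dots$, and by (B) none exceeds $2n$. Summing from the largest downwards, the total number of iterations is at most

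$$
1+4n\sum_{i\ge0}(1+\alpha)^{-i}=1+\frac{4n(1+\alpha)}{\alpha}\le1+\frac{8n}{\alpha}.
$$

In particular, every call terminates. The test on Line 4 is made once per iteration and once more per data point. It takes constant time, since it evaluates Eq. 4.1 for at most four features. Finally, Line 3 is executed $M$ times. Each execution deletes one feature from two trees and inserts it into two trees, in $O(\log d)$ time. ∎

For Gini index this is the bound stated in [9]. Since $\alpha^{-1}+m\log d\le\alpha^{-1}(1+m\log d)$, it also implies the bound stated there for entropy, without the factor $\log\log n$.

## 5 Approximate splits without search trees for the scores

This section is not needed for the result above. We show that the rows, the columns and concavity can all be dropped, at a modest cost in time. The resulting algorithm allows any number $q\ge2$ of labels, with $k$ ranging over all labels in the definitions of $H$ and $G$. Non-binary labels were left as future work in [9].

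Keep the stored features in a list, appending new ones at the end, and replace $r$ with a pointer into the list. After updating the counters $c_k$ and $c_{j1k}$, advance the pointer until it rests on a feature with $S_j\le\tau$, and return that feature. Whenever the pointer runs off the end, set $\tau\leftarrow\max(1,(1+\alpha)\tau)$ and go back to the head.

**Proposition 5.1.** *For both criteria, this algorithm yields a $(1+\alpha)$ approximation in amortized $O(q\,\alpha^{-1}(1+m\log d))$ time.*

*Proof.* Consider one side of a split, with label counts $z_k$, total $N$ and proportions $p_k=z_k/N$. It contributes $-N\sum_k p_k\log p_k$ or $N(1-\sum_k p_k^2)$ to the score. These functions are continuous, and their derivatives with respect to $z_k>0$ are

$$
-\log p_k\ge0\qquad\text{and}\qquad 1-2p_k+\sum_l p_l^2\ge(1-p_k)^2\ge0 .
$$

So scores never decrease. A positive score requires two different labels on one side, and is therefore at least $\phi(1,1)\ge1$. Consequently all features before the pointer have $S_j>\tau$, the threshold is raised only when $S^*>\tau$, and (B) follows as before. This proves the guarantee.

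Since $S^*\le n^2$, there are $O(\alpha^{-1}\log 2n)$ thresholds. The list has length $s\le\min(d,M+1)$, so we evaluate $O(n+\alpha^{-1}s\log 2n)$ scores, each in $O(q)$ time. Here

$$
s\log 2n=s\log s+s\log(2n/s)\le 2M\log d+2n .
$$

Maintaining the counters takes $O(q+n+M(q+\log d))$ time, which is within the claimed bound. ∎

For $q=2$, this plain scan already gives the entropy bound of [9].

## 6 Concluding remarks

We showed that one algorithm maintains a $(1+\alpha)$-approximate split for both conditional entropy and Gini index in amortized $O(\alpha^{-1}+m\log d)$ time. The proof is short because the scores and the grid coordinates move in one direction only, so a new data point never invalidates the part of the search already done.

For the same reason, the argument is limited to streams without deletions, which is also the setting of [9]. Handling sliding windows and obtaining worst-case update times are natural next questions. We have not implemented the algorithm, and an experimental comparison with [9] remains to be done.
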